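\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newcommand{\cX}{\mathcal X}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\FF}{\mathbb F_q}
\newcommand{\E}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\GA}{G_{\rm A}}
\newcommand{\Gc}{G_{\rm cr}}
\newcommand{\Rc}{R_{\rm cr}}
\newcommand{\Er}{E_{\rm r}}
\newcommand{\Es}{E_{\rm sp}}
\newcommand{\Dm}{\Delta^{(n)}_{\max}}

\begin{document}
\title{On Optimal Secrecy Exponents and Perfect Secrecy for Distributed Encryption with Correlated Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two memoryless sources are encrypted at separate nodes by one-time pads with correlated memoryless keys. Santoso and Oohama constructed universal affine encoders of the ciphertexts with an error exponent $F$ and a secrecy exponent $G$. In the same model we keep $F$ and raise $G$ at every point of their rate region, apart from degenerate key distributions. When the new exponent is below a critical value and the source has full support, no full-rank affine encoders of the same rates do better.

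We obtain more for uniform $q$-ary keys that differ by symmetric noise. Affine encoders then give exactly zero leakage up to the sum rate $\log q$, which is the limit for encoders that see only the ciphertexts, and their optimality extends to twice the critical value. Randomized encoders that may read their own keys and know the noise level give zero leakage beyond $\log q$. For sufficiently weak noise they do so up to the joint min-entropy of the keys. In that case we determine the optimal worst-case secrecy exponent of source-universal distributed ciphers at all sum rates but one.
\end{abstract}

\section{Introduction}

\subsection*{Background}
Suppose that two nodes publish $X_1\oplus K_1$ and $X_2\oplus K_2$. If the keys are correlated, the pair of ciphertexts can reveal information even when each ciphertext alone reveals none. Santoso and Oohama \cite{SO18,SO19} proposed to repair such a system by post-encryption compression (PEC), in which each node applies an affine map to its ciphertext. Their main theorem gives one code for each rate pair. For all source and key distributions whose rate region contains that pair, the error probability decays with an exponent $F$ and the leakage with an exponent $G$.

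\subsection*{Problem Framework: How Small Can the Leakage Be?}
That theorem has no converse for its exponents, and $G$ is always finite. We therefore ask two questions. \emph{What is the best secrecy exponent? Can two nodes that do not communicate recover perfect secrecy from correlated keys?}

\subsection*{Proposed Solution: Expurgated Affine Encoders}
Theorem~\ref{th:1} stays in the model of \cite{SO18}. It keeps universality and $F$, and replaces $G$ by an exponent $\GA$. The gain is strict throughout the rate region unless one of $K_1$, $K_2$, $(K_1,K_2)$ is uniform on a proper subset of its alphabet. For uniform keys and small rates the leakage is zero.

Theorem~\ref{th:2} shows that $\GA$ is optimal when it is below a critical value. It covers affine encoders with any full-support source, and arbitrary PEC encoders with uniform plaintexts. For \emph{symmetric keys}, which are uniform $q$-ary keys differing by symmetric noise, the range of optimality doubles, and PEC gives zero leakage exactly up to the sum rate $\log q$.

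\subsection*{Beyond Post-Encryption Compression: Cancelling the Residual Correlation}
After compression the two pads are almost independent. We let each node, with exponentially small probability and without telling the other, discard its pad and draw a different one. The replacement pads are correlated through the keys, in such a way that they cancel the residual correlation exactly. For symmetric keys this gives perfect secrecy beyond $\log q$. For sufficiently weak noise it also meets a converse valid for all source-universal distributed ciphers, with no critical rate (Theorem~\ref{th:3}). These ciphers lie outside the PEC model: a node reads its key, uses private randomness, and knows the noise level.

\subsection*{Related Works}
PEC was introduced by Johnson et al.\ \cite{J04}. Oohama and Santoso later proved converse theorems on the \emph{rates} \cite{OS21,OS25} and studied universal encryption of a single source \cite{OS26}. We know of no work that improves $G$ for this system or bounds its secrecy exponent from above. Separate generation of \emph{asymptotically} independent random numbers is treated in \cite{M03,O07}.

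The exponent $F$ is due to Csisz\'ar \cite{C82}. Our $\GA$ combines two-terminal forms of Hayashi's hashing exponent \cite{H11} and of the expurgated exponent that Watanabe obtained for uniform bits \cite{W12}. For one terminal, Hayashi's exponent is known to be tight above the critical rate; see \cite{LYH}. Our converse below that rate is analogous to the result of Barg and McGregor on channel coding \cite{BM05}. It uses the eigenfunction proof of the linear programming bound \cite{FT05,NS09}, to which we add a truncation argument that handles divergence.

Making an approximate simulation exact by a rare mixture component is an idea from exact common information \cite{KLE,YT20}. There the two parties share randomness, which our nodes lack. Lemma~\ref{lem:sparse} also borrows two tools of noisy population recovery, namely filtering distant points and inverting the noise operator \cite{LZ15}.

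\section{Preliminaries}

\noindent\textit{Sources and Keys:}
Let $\cX_1,\cX_2$ be finite fields. The plaintext $\bm X=(\bm X_1,\bm X_2)$ and the key $\bm K=(\bm K_1,\bm K_2)$ are independent, with laws $P_{X_1X_2}^n$ and $P_{K_1K_2}^n$ on $(\cX_1\times\cX_2)^n$. The index $3$ refers to the pair. Thus $\cX_3=\cX_1\times\cX_2$ and $R_3=R_1+R_2$. We write $q_i=|\cX_i|$ and $(P_1,P_2,P_3)=(P_{K_1},P_{K_2},P_{K_1K_2})$.

\smallskip\noindent\textit{Notations:}
The base of $\log$ is $2$, and $\inf\emptyset=\infty$. For distributions $P,Q$ put
\begin{gather*}
c(Q|P):=H(Q)+D(Q\|P)=-\sum_kQ(k)\log P(k),\qquad P^\circ(k):=\frac{P(k)^2}{\sum_jP(j)^2},\\
H_{(2)}(P):=-\log\sum_kP(k)^2,\qquad H_\infty(P):=-\log\max_kP(k),\qquad \Rc(P):=c(P^\circ|P).
\end{gather*}
Fix a nontrivial additive character $\chi$ of each field and put $\chi_v(k)=\chi(vk)$. For pairs and sequences we take products. The Fourier transform of a measure is $\widehat\mu(v)=\sum_k\mu(k)\chi_v(k)$, and $|v|$ is the Hamming weight.

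\subsection{Basic System Description}
Node $i$ holds $\bm X_i$ and $\bm K_i$ and publishes a message $Y_i$. The sink knows both keys and estimates $\bm X$. The eavesdropper sees $Y=(Y_1,Y_2)$.

\begin{definition}
The keys are \emph{symmetric} if $\cX_1=\cX_2=\FF$, $K_1$ is uniform, and $K_2=K_1\oplus N$ with $N$ independent of $K_1$. Here $P_N(0)=1-p$, $P_N(k)=p/(q-1)$ for $k\ne0$, and $0<p<1-1/q$. For such keys we put
\[
\rho:=1-\frac{qp}{q-1},\qquad r:=R_1+R_2-\log q .
\]
\end{definition}
Thus $K_2$ copies $K_1$ with probability $\rho$ and is uniform otherwise, and $\widehat{P_N^n}(v)=\rho^{|v|}$. Up to complementing $K_2$, every dependent pair of uniform binary keys with full support is symmetric.

\section{Encoders and Criteria}
We consider three nested classes of encoders.
\begin{enumerate}
\item A \emph{distributed cipher} draws $Y_i$ from a channel $W_i(\cdot|\bm X_i,\bm K_i)$, independently at the two nodes.
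\item A \emph{PEC encoder} sends $Y_i=\varphi_i^{(n)}(\bm X_i\oplus\bm K_i)$ for some map $\varphi_i^{(n)}$.
\item An \emph{affine encoder} is a PEC encoder with $\varphi_i^{(n)}(\bm c)=\bm cA_i\oplus b_i$, where $A_i$ is an $n\times m_i$ matrix. The sink subtracts $\varphi_i^{(n)}(\bm K_i)$ and decodes from $(\bm X_1A_1,\bm X_2A_2)$.
\end{enumerate}
The rate of node $i$ is $1/n$ times the logarithm of the size of its output alphabet.

\subsection*{On Reliability and Security}
Let $p_{\rm e}$ be the probability that the sink's estimate differs from $\bm X$. The leakage is $\Delta^{(n)}:=I(\bm X;Y)$. Its maximum over all laws of $\bm X$ on $\cX_3^n$ is denoted by $\Dm$. Perfect secrecy means $\Dm=0$.

\subsection*{Reliable and Secure Framework}
As in \cite{SO18}, let $\cD_{\sf Sys}$ be the set of $(R_1,R_2,F,G)$ for which some affine codes of rates at most $R_1,R_2$ have $p_{\rm e}\le2^{-n(F-o(1))}$ and $\Delta^{(n)}\le2^{-n(G-o(1))}$.

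For $(\overline X_1,\overline X_2)\sim Q$, let $J_1(Q),J_2(Q),J_3(Q)$ denote $H(\overline X_1|\overline X_2)$, $H(\overline X_2|\overline X_1)$, $H(\overline X_1\overline X_2)$. Define
\[
\mathcal R_{\rm sw}:=\{(R_1,R_2):R_i>J_i(P_{X_1X_2}),\ i=1,2,3\},\qquad
\mathcal R_{\rm key}:=\{(R_1,R_2):R_i<H(P_i),\ i=1,2,3\}.
\]

\begin{definition}
Fix $P_{K_1K_2}$. A sequence of distributed ciphers is \emph{source-universal} at $(R_1,R_2)$ if its rates are at most $R_1,R_2$ and $p_{\rm e}\to0$ for every source with $(R_1,R_2)\in\mathcal R_{\rm sw}$. The supremum of $\liminf_n-\frac1n\log\Dm$ over such sequences is denoted by $G_{\rm opt}(R_1,R_2)$.
\end{definition}

\section{Main Results}
We assume $0<R_i\le\log q_i$ for $i=1,2$, which covers all positive rates in $\mathcal R_{\rm key}$. The exponents of \cite[Theorem~1]{SO18} are
\begin{align*}
F(R_1,R_2)&:=\min_{i=1,2,3}\min_Q\{D(Q\|P_{X_1X_2})+[R_i-J_i(Q)]^+\},\\
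G(R_1,R_2)&:=\min_{i=1,2,3}\min_Q\{D(Q\|P_i)+[H(Q)-R_i]^+\}.
\end{align*}
For $i=1,2$, let $\mathcal V_i$ be the set of distributions $V$ on $\cX_i$ with $H(V)>\log q_i-R_i$. Let $\mathcal V_3$ be the set of $V$ on $\cX_3$ with $H(V)>\log q_3-R_3$ whose marginals lie in $\mathcal V_1$ and $\mathcal V_2$. Define
\begin{align*}
\Er(R|P)&:=\min_Q\{D(Q\|P)+[c(Q|P)-R]^+\},\\
\Es(R|P)&:=\inf\{D(Q\|P):c(Q|P)<R\},\\
E_{{\rm x},i}&:=\inf_{V\in\mathcal V_i}\Big\{\log q_i-R_i-H(V)-\sum_vV(v)\log|\widehat P_i(v)|^2\Big\},\\
\GA(R_1,R_2)&:=\min_{i=1,2,3}\max\{\Er(R_i|P_i),E_{{\rm x},i}\}.
\end{align*}
Let $\Gc$ be the infimum of $D(P_i^\circ\|P_i)$ over those $i$ for which $P_i$ is not uniform on $\cX_i$. The following property is proved in Appendix~\ref{ap:prop}.

\begin{property}\label{pr}\quad
\begin{itemize}
\item[a)] $\GA\ge G$. The inequality is strict on $\mathcal R_{\rm key}$ if no $P_i$ is uniform on a proper subset of $\cX_i$.
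\item[b)] Suppose $P$ is not uniform on its support. For $R\ge\Rc(P)$ we have $\Er(R|P)=\Es(R|P)$. For $R\le\Rc(P)$ we have $\Er(R|P)=H_{(2)}(P)-R$. This value is $D(P^\circ\|P)$ at $R=\Rc(P)$ and $2D(P^\circ\|P)$ at $R=H(P^\circ)$.
\item[c)] If $P_i$ is uniform on $\cX_i$, then $E_{{\rm x},i}=\infty$. If $K_1$ and $K_2$ are uniform, with any correlation, then $\GA=\infty$ for $R_3\le\log\frac{q_1q_2}{1+(q_1-1)(q_2-1)}$.
\item[d)] For symmetric keys, $\GA=\infty$ for $r\le0$. Moreover $\GA\ge\Er(r|P_N)$ and $\Gc=D(P_N^\circ\|P_N)$.
\end{itemize}
\end{property}

Our first result strengthens the main theorem of \cite{SO18}.

\begin{theorem}\label{th:1}
For every $(R_1,R_2)$ there are affine codes with full-rank matrices, whose rates are at most $R_1,R_2$ and tend to $R_1,R_2$, with the following property. For all large $n$, and simultaneously for all $(P_{X_1X_2},P_{K_1K_2})$,
\[
p_{\rm e}\le2^{-n[F(R_1,R_2)-\delta_{1,n}]},\qquad \Dm\le2^{-n[\GA(R_1,R_2)-\delta_{2,n}]}.
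\]
Here $\sigma_n:=(n+1)^{q_3}$, $\Lambda_n:=7n\sigma_n$, and
\[
\delta_{1,n}:=\tfrac1n\log(3q_3\sigma_n^2\Lambda_n^3),\qquad \delta_{2,n}:=\tfrac1n\log(120\,n\sigma_n^2\log q_3).
\]
If $\GA=\infty$, then $\Dm=0$.
\end{theorem}

The second result is a converse for PEC. Let $\bm U_i$ be uniform on $\cX_i^n$. For a full-rank affine encoder, $\frac1nH(\varphi_i^{(n)}(\bm U_i))$ is its rate.

\begin{theorem}\label{th:2}
Consider PEC encoders with $\liminf_n\frac1nH(\varphi_i^{(n)}(\bm U_i))\ge R_i$ for $i=1,2$. Suppose that $P_{X_1X_2}$ is uniform, or that it has full support and the encoders are affine. Put $\overline G:=\limsup_n-\frac1n\log\Delta^{(n)}$.
\begin{itemize}
\item[a)] If $\GA(R_1,R_2)<\Gc$, then $\overline G\le\GA(R_1,R_2)$.
\item[b)] For symmetric keys, $\overline G\le\GA(R_1,R_2)$ whenever $r>H(P_N^\circ)$, and in particular whenever $\GA(R_1,R_2)<2\Gc$. Moreover $\overline G<\infty$ whenever $r>0$.
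\end{itemize}
The same statements hold along any subsequence of block lengths.
\end{theorem}

Together the two theorems determine a part of $\cD_{\sf Sys}$. Let $Q^{(i)}$ minimize the strictly convex function $D(Q\|P_{X_1X_2})-J_i(Q)$, and put $F_{\rm cr}:=\min_iD(Q^{(i)}\|P_{X_1X_2})$.

\begin{corollary}\label{cor}
Let $P_{X_1X_2}$ have full support, $0<F_0\le F_{\rm cr}$, and $0<G_0\le\Gc$ with $G_0$ finite. For symmetric keys, $0<G_0\le2\Gc$ is enough. Then $(R_1,R_2,F_0,G_0)\in\cD_{\sf Sys}$ if and only if there are $r_i\in(0,R_i]$, $i=1,2$, with $F(r_1,r_2)\ge F_0$ and $\GA(r_1,r_2)\ge G_0$.
\end{corollary}

The third result concerns all distributed ciphers. Put $h:=H_\infty(P_N)=-\log(1-p)$, so that $\log q+h$ is the joint min-entropy of the keys. The function $\Es(r|P_N)$ is infinite for $r\le h$. For $r>h$ it is finite and convex, hence continuous.

\begin{theorem}\label{th:3}
Let the keys be symmetric.
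\begin{itemize}
\item[a)] $G_{\rm opt}(R_1,R_2)\le\Es(r|P_N)$. In particular, source-universal ciphers cannot be perfectly secret when $r>h$.
\item[b)] Let $r<h\log q/(h+\log q)$. There are $\eta>0$ and distributed ciphers of rates at most $R_1,R_2$, depending on $p$, such that for all large $n$ and all sources
\begin{equation}\label{eq:perf}
\Dm=0,\qquad p_{\rm e}\le2^{-n[F(R_1,R_2)-\delta_{1,n}]}+2^{-n\eta}.
\end{equation}
\item[c)] There is $p_0=p_0(q)>0$ such that, for $p\le p_0$, the conclusion of b) holds for every $r<h$, and
\[
G_{\rm opt}(R_1,R_2)=\Es(r|P_N)\qquad\text{for every }r\ne h .
\]
\end{itemize}
\end{theorem}

As an example, take uniform binary keys that differ with probability $p=0.1$. Then $H(P_N^\circ)\approx0.095$, $h\approx0.152$ and $\Rc(P_N)\approx0.191$. The threshold in Theorem~\ref{th:3}~b) is about $0.132$. The exponents, rounded, are as follows.
\begin{center}
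\begin{tabular}{l|cccc}
$(R_1,R_2)$&$(0.5,0.5)$&$(0.55,0.55)$&$(0.95,0.15)$&$(0.625,0.625)$\\\hline
$G$ of \cite{SO18}&0.152&0.093&0.050&0.034\\
Hashing bound $\min_i\Er(R_i|P_i)$&0.286&0.186&0.050&0.051\\
$\GA$, here optimal for PEC&$\infty$&0.186&0.186&0.051\\
$G_{\rm opt}$&$\infty$&$\infty$&$\infty$&0.051
\end{tabular}
\end{center}
We do not determine the best PEC exponent for general keys when $\Gc\le\GA<\infty$, or for symmetric keys when $0<r\le H(P_N^\circ)$. For $p>p_0$, the threshold in $r$ for perfect secrecy is determined only within a factor of two.

\section{Proof of the Direct Theorem}

\subsection{Types and Densities}
We use the standard facts on types \cite{CK}. There are at most $\sigma_n$ types on each $\cX_i^n$. Every sequence in the type class $T_Q$ has $P^n$-probability $2^{-nc(Q|P)}$, and $\sigma_n^{-1}2^{nH(Q)}\le|T_Q|\le2^{nH(Q)}$. Densities, norms and means of functions refer to the uniform distribution unless another reference is named.

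\begin{lemma}\label{lem:div}
Let $f$ be a probability density with respect to a reference distribution. Put $\cD=\E[f\ln f]$ and $\cB=\{f>2\}$.
\begin{itemize}
\item[a)] If $f\le M$ and $f-1=u+w$, then $\cD\le\ln({\rm e}M)\,(4\|u\|_2^2+2\|w\|_1)$.
\item[b)] $\E[f\one_\cB]\le6\cD$ and $\|f\one_{\cB^c}-1\|_2^2\le4\cD$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We have $\cD=\E\zeta(f)$ with $\zeta(x)=x\ln x-x+1\ge0$. On $[0,M]$, $\zeta(x)\le\ln({\rm e}M)\min\{(x-1)^2,|x-1|\}$. Also $\min\{(u+w)^2,|u+w|\}\le4u^2+2|w|$, as one sees by comparing $|u|$ with $|w|$. This gives a). Part b) follows from $\zeta(x)\ge(x-1)^2/4$ on $[0,2]$ and $\zeta(x)\ge x/6$ for $x\ge2$.
\end{IEEEproof}

\subsection{Random Coding Arguments}
\noindent\underline{\it Construction:}
For $i=1,2$ take $m_i=\lfloor(nR_i-\log\Lambda_n)/\log q_i\rfloor$ and $b_i=0$, and choose $A_1,A_2$ independently and uniformly. With $M_i=q_i^{m_i}$ and $M_3=M_1M_2$,
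\begin{equation}\label{eq:M}
2^{nR_i}/(q_3\Lambda_n^2)\le M_i\le2^{nR_i}/\Lambda_n,\qquad i=1,2,3 .
\end{equation}
The sink uses the minimum entropy decoder of \cite{C82}. Let $\Xi_Q$ be the fraction of $T_Q\subset\cX_3^n$ that is decoded incorrectly.

For $i=1,2$ let $\mathcal A_i$ be the set of nonzero columns $a\in\cX_i^{m_i}$. Let $\mathcal A_3=\mathcal A_1\times\mathcal A_2$ and $A_3a=(A_1a_1,A_2a_2)$. Let $L_i(V)$ count the $a\in\mathcal A_i$ for which $A_ia$ has type $V$. For a distribution $\mu$ on $\cX_i^n$ put
\[
g_i[\mu]:=\sum_{a\in\mathcal A_i}\widehat\mu(A_ia)\,\overline{\chi_a}.
\]
By Fourier inversion, for $i=1,2$ this is the density of the image of $\mu$, minus $1$. For $i=3$ it is the joint density of the image, minus its two marginal densities, plus $1$. Hence $\|g_i[\mu]\|_1\le4$, and the density of $\widetilde K=(\bm K_1A_1,\bm K_2A_2)$ is
\begin{equation}\label{eq:dec}
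f=1+g_1[P_1^n]+g_2[P_2^n]+g_3[P_3^n].
\end{equation}
Let $U_Q$ be uniform on $T_Q$.

\begin{lemma}\label{lem:code}
With probability at least $1-1/n$, for all $i$ and all types $Q,V$,
\[
L_i(V)<2^{n[H(V)+R_i-\log q_i]},\qquad
\|g_i[U_Q]\|_2^2\le\frac{2^{nR_i}}{|T_Q|},\qquad
\Xi_Q\le q_3\sigma_n\Lambda_n^3\sum_{j=1}^32^{-n[R_j-J_j(Q)]^+}.
\]
\end{lemma}
\begin{IEEEproof}
For $a\in\mathcal A_i$ the sequence $A_ia$ is uniform on $\cX_i^n$. Thus $\E L_i(V)\le M_i2^{nH(V)}q_i^{-n}$, and Parseval's identity gives $\E\|g_i[U_Q]\|_2^2\le M_i/|T_Q|$.

Fix $\bm x\in T_Q$. A competitor of no larger empirical entropy differs from $\bm x$ in the first component only, in the second only, or in both. Number these cases $j=1,2,3$. Case $j$ has at most $\sigma_n2^{nJ_j(Q)}$ competitors, and each collides with $\bm x$ with probability $1/M_j$. So $\E\,\Xi_Q\le\sigma_n\sum_j2^{nJ_j(Q)}/M_j$.

There are at most $7\sigma_n$ random variables here. By Markov's inequality, with probability at least $1-1/n$ each is less than $\Lambda_n$ times the bound on its mean. Now use \eqref{eq:M} and $\Xi_Q\le1$.
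\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:1}}
Fix a code as in Lemma~\ref{lem:code}. The error bound follows from $p_{\rm e}\le\sum_Q\Xi_Q2^{-nD(Q\|P_{X_1X_2})}$.

For every plaintext law,
\begin{equation}\label{eq:leak}
I(\bm X;Y)=H(Y)-H(\widetilde K)\le\log M_3-H(\widetilde K)=\E[f\log f].
\end{equation}
We bound each term of \eqref{eq:dec} in two ways.

First, $L_i(V)\ge1$ forces $V\in\mathcal V_i$. For $i=3$ this uses that the counts of both marginals of $V$ are then positive. In particular $A_1$ and $A_2$ have full rank. By Parseval's identity,
\[
\|g_i[P_i^n]\|_2^2=\sum_VL_i(V)\prod_v|\widehat P_i(v)|^{2nV(v)}\le\sigma_n2^{-nE_{{\rm x},i}}.
\]

Second, write $g_i[P_i^n]=\sum_QP_i^n(T_Q)g_i[U_Q]$. If $c(Q|P_i)<R_i$, the term of type $Q$ has $L^1$ norm at most $4\cdot2^{-nD(Q\|P_i)}\le4\cdot2^{-n\Er(R_i|P_i)}$. Otherwise its squared $L^2$ norm is at most
\[
P_i^n(T_Q)^2\,2^{nR_i}/|T_Q|=P_i^n(T_Q)\,2^{-n[c(Q|P_i)-R_i]}\le2^{-n\Er(R_i|P_i)}.
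\]

For each $i$ take the estimate with the larger exponent. Then $f-1=u+w$ with $\|u\|_2\le3\sigma_n2^{-n\GA/2}$ and $\|w\|_1\le12\sigma_n2^{-n\GA}$. Lemma~\ref{lem:div}~a) and \eqref{eq:leak} give $\Dm\le60\sigma_n^2\log({\rm e}M_3)2^{-n\GA}$. Finally, $\log({\rm e}M_3)\le2n\log q_3$. \hfill\IEEEQED

\section{Proof of the Converse for Post-Encryption Compression}

\subsection{Lower Bounds on the Leakage}
The first lemma is an inequality of Shearer type.

\begin{lemma}\label{lem:unif}
For affine encoders, the leakage under $P_{X_1X_2}$ is at least $\alpha:=q_3\min_xP_{X_1X_2}(x)$ times the leakage under the uniform source.
\end{lemma}
\begin{IEEEproof}
Let $\bm U=(U_1,\dots,U_n)$ be uniform on $\cX_3^n$. Write $\varphi=(\varphi_1^{(n)},\varphi_2^{(n)})$ and $Y'=\varphi(\bm U\oplus\bm K)$. Generate $\bm X$ as follows. Put each position in a set $S$ independently with probability $\alpha$. Draw the symbols in $S$ uniformly, and the others from the remaining part of $P_{X_1X_2}$. Then
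\begin{align*}
\Delta^{(n)}&=H(Y)-H(\varphi(\bm K))\ge H(Y|S,\bm X_{S^c})-H(\varphi(\bm K))\\
&\stackrel{\rm(a)}=\E_S\,I(\bm U_S;Y'|\bm U_{S^c})
\stackrel{\rm(b)}\ge\E_S\sum_{t\in S}I(U_t;Y'|U_1,\dots,U_{t-1})=\alpha I(\bm U;Y').
\end{align*}
Step (a) holds because known symbols only translate the output of an affine map. Step (b) follows from the chain rule and the independence of the $U_t$.
\end{IEEEproof}

Let $P$ be a distribution on a finite abelian group $\cX$, and let $0<s<\log|\cX|$. Let $D_n(s|P)$ be the least divergence of $\mu*P^n$ from the uniform distribution, over all distributions $\mu$ on $\cX^n$ supported on at most $|\cX|^n2^{-ns}$ points. Put $E(s|P):=\limsup_n-\frac1n\log D_n(s|P)$.

\begin{lemma}\label{lem:smooth}\quad
\begin{itemize}
\item[a)] $E(s|P)\le\Es(s|P)$.
\item[b)] $E(s|P_N)<\infty$.
\item[c)] If $s>H(P_N^\circ)$, then $E(s|P_N)\le D(P_N^\circ\|P_N)+[\Rc(P_N)-s]^+$.
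\end{itemize}
\end{lemma}
\begin{IEEEproof}
Let $f$ be the density of $\mu*P^n$. For a type $Q$, the set $S={\rm supp}\,\mu+T_Q$ has uniform measure at most $2^{-ns}|T_Q|$. By Lemma~\ref{lem:div}~b),
\[
P^n(T_Q)\le\E[f\one_S]\le2\cdot2^{-ns}|T_Q|+6\cD .
\]
If $c(Q|P)$ stays below $s$ by a fixed margin, this gives $\cD\ge P^n(T_Q)/12$ for large $n$. Approximation by types proves a).

Parseval's identity gives $\sum_v|\widehat\mu(v)|^2\ge2^{ns}\ge2$ for large $n$. So some $v\ne0$ has $|\widehat\mu(v)|\ge q^{-n/2}$, and $\|f-1\|_1\ge\rho^nq^{-n/2}$. Pinsker's inequality proves b).

Part c) is proved in Appendix~\ref{ap:spec}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:2}}
By Lemma~\ref{lem:unif} we may take $\bm X$ uniform. Then $\bm C=\bm X\oplus\bm K$ is uniform and independent of $\bm K$. Given $Y$, it is uniform on a product $\mathcal C_3=\mathcal C_1\times\mathcal C_2$ of fibres of the encoders. The random variable $\log q_i-\frac1n\log|\mathcal C_i|$ lies in $[0,\log q_i]$ and has mean at least $R_i-o(1)$. For fixed $s<R_i$ it therefore exceeds $s$ with probability bounded away from zero.

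The leakage is the mean divergence of the posterior law of $\bm X$ from the uniform law. Apply data processing to $-\bm X_i=\bm K_i-\bm C_i$. This gives $\overline G\le E(s|P_i)$ for $0<s<R_i$. Letting $s\uparrow R_i$ in Lemma~\ref{lem:smooth}~a), we get $\overline G\le\Es(R_i|P_i)$ for $i=1,2,3$.

For a), let $i$ attain the minimum in $\GA$. By Property~\ref{pr}~c), $P_i$ is not uniform on $\cX_i$. Hence $0\le\Er(R_i|P_i)\le\GA<D(P_i^\circ\|P_i)$. So $P_i$ is not uniform on its support, and Property~\ref{pr}~b) gives $R_i>\Rc(P_i)$. Thus $\overline G\le\Er(R_i|P_i)\le\GA$.

For b), apply data processing to $\bm X_1-\bm X_2=\bm C_1-\bm C_2+\bm N$. Given $Y$, the difference $\bm C_1-\bm C_2$ takes at most $|\mathcal C_3|$ values. Hence $\overline G\le E(s|P_N)<\infty$ for $0<s<r$. If $r>H(P_N^\circ)$, let $s\uparrow r$. Use Lemma~\ref{lem:smooth}~c) when $r\le\Rc(P_N)$, and a) otherwise. By Property~\ref{pr}~b) and d), $\overline G\le\Er(r|P_N)\le\GA$. The same properties show that $\GA<2\Gc$ implies $r>H(P_N^\circ)$.

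All estimates hold at each large $n$, so they apply to subsequences. \hfill\IEEEQED

\subsection{Proof of Corollary~\ref{cor}}
Sufficiency follows from Theorem~\ref{th:1}. For necessity, pass to a subsequence along which $\frac1n({\rm rank}A_i)\log q_i\to r_i\le R_i$, and put $r_3=r_1+r_2$.

The sink recovers at most $2^{n(r_3+o(1))}$ plaintexts. For each fixed $\bm x_2$ it recovers at most $2^{n(r_1+o(1))}$, and symmetrically for $\bm x_1$. Counting within type classes gives
\begin{equation}\label{eq:sw}
J_i(Q)>r_i\ \Longrightarrow\ D(Q\|P_{X_1X_2})\ge F_0 .
\end{equation}
Suppose $F(r_1,r_2)<F_0$, with the minimum attained at $(i,Q)$. If $J_i(Q)<r_i$, then $Q$ locally minimizes $D-J_i$. So $Q=Q^{(i)}$, contrary to $F_0\le F_{\rm cr}$. Thus $J_i(Q)\ge r_i$. Since $Q$ has smaller divergence than $Q^{(i)}$, we have $J_i(Q^{(i)})>J_i(Q)$. By concavity of $J_i$, a small move from $Q$ towards $Q^{(i)}$ violates \eqref{eq:sw}.

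Hence $F(r_1,r_2)\ge F_0$, which also gives $r_1,r_2>0$. If $\GA(r_1,r_2)<G_0$, Theorem~\ref{th:2} applies and gives $G_0\le\GA(r_1,r_2)$, a contradiction. \hfill\IEEEQED

\section{Proof of the Results on Distributed Ciphers}

\subsection{Proof of Theorem~\ref{th:3}~a)}
Fix $Q$ with $c(Q|P_N)<r$, and types $Q_n\to Q$. Choose independent sources with $H(X_i)<R_i$, and a number $H_0$, such that
\[
\log q+c(Q|P_N)<H_0<H(X_1)+H(X_2).
\]
For these sources $p_{\rm e}\to0$. By independence, the posterior of $\bm X_i$ given $(Y,\bm K)$ depends only on $(Y_i,\bm K_i)$. So each $\bm X_i$ can be decoded from $(Y_i,\bm K_i)$ with vanishing error. Let $\psi$ be the pair of these local decoders.

Conditioning on $\bm N\in T_{Q_n}$ does not change the law of $(\bm X_i,\bm K_i,Y_i)$ for either $i$. Therefore the event
\[
\mathcal G=\{\bm N\in T_{Q_n},\ \psi(Y,\bm K)=\bm X,\ P(\bm X)\le2^{-nH_0}\}
\]
has probability $(1-o(1))P_N^n(T_{Q_n})$.

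We always have $P(\bm x,\bm k,y)\le P(\bm x)P(y|\bm x)$, and on $\mathcal G$ the pair $(\bm k,y)$ determines $\bm x$. Summing over $(\bm k,y)$ gives
\[
\Pr[\mathcal G,\ P(Y|\bm X)\le2P(Y)]\le2q^n|T_{Q_n}|2^{-nH_0}=o\big(P_N^n(T_{Q_n})\big).
\]
Apply Lemma~\ref{lem:div}~b) with reference distribution $P_{\bm X}\times P_Y$. It gives $\Delta^{(n)}\ge P_N^n(T_{Q_n})/12$ for large $n$. Hence $G_{\rm opt}\le D(Q\|P_N)$. \hfill\IEEEQED

\subsection{Pads and Their Correction}
For $r\le0$, Theorem~\ref{th:1} already gives \eqref{eq:perf}. Let $r>0$ and take the matrices $A_i$ of that theorem. Node $i$ sends $\bm X_iA_i$ plus a pad of length $m_i$ that is independent of $\bm X$. As in \eqref{eq:leak}, $\Dm$ is at most the divergence of the pair of pads from the uniform law.

\smallskip\noindent\underline{\it Ordinary Pads:}
By symmetry assume $m_1\ge m_2$. Put $\nu=n-1$, $m=m_1+m_2-\nu$ and $M=q^m$. Then $2^{nr-O(\log n)}\le M\le2^{nr}$. Partition the first $\nu$ positions into $I_0,I_1,I_2$, of sizes $m$, $m_1-m$, $m_2-m$. Note that $|I_1|\ge(\nu-m)/2$. For a $(\nu-m)\times m$ matrix $B$, put
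\[
S(\bm k):=\bm k_{I_0}+\bm k_{I_1\cup I_2}B .
\]
The \emph{ordinary pad} of node $i$ is $(S(\bm K_i),\bm K_{i,I_i})$.

Given $\bm N$, the triple $(S(\bm K_1),\bm K_{1,I_1},\bm K_{2,I_2})$ is uniform. So the ordinary pads have joint density $f(z_2-z_1)$. Here $z_1,z_2$ are their first blocks, and
\begin{equation}\label{eq:f}
f=\sum_{a\in\FF^m}\rho^{|a|+|Ba|}\chi_a
\end{equation}
is the density of $S(\bm N)$.

For uniformly random $B$, two distinct sequences collide under $S$ with probability at most $1/M$. Let $f_T$ be the part of $f$ contributed by noise sequences in $T\subset\FF^\nu$. Expanding the square gives
\begin{equation}\label{eq:hash}
\E_B\|f_T-\E f_T\|_2^2\le M\sum_{\bm k\in T}P_N^\nu(\bm k)^2 .
\end{equation}

\begin{definition}
A function $e:\FF^m\to\mathbb R$ of mean zero is \emph{$\alpha$-correctable} if there are a uniform $Z\in\FF^m$, generated from $\bm K_{1,I_1}$ and private randomness, and a real function $g$ with $|g|\le\alpha$, such that
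\[
\E[g(z_2,\bm K_{2,I_1})\mid Z=z_1]=e(z_2-z_1)\qquad\text{for all }z_1,z_2 .
\]
\end{definition}

\begin{lemma}\label{lem:corr}
Let $e$ be $\alpha$-correctable. Put $\lambda=(1-p-1/q)/q$, and suppose $\epsilon:=\sqrt{2\alpha/\lambda}\in(0,1)$. The nodes can separately generate pads, each equal to the ordinary pad with probability at least $1-\epsilon$, whose joint density is
\[
1+(1-\epsilon)^2(f-1-e)(z_2-z_1).
\]
\end{lemma}
\begin{IEEEproof}
Subtract from $g$ its mean over $z_2$. This preserves the defining identity and leaves $|g|\le2\alpha$. Put $\xi(k)=\one\{k=0\}-1/q$ and $\theta=(1-\epsilon)^2/(\lambda\epsilon^2)$. Then $|\theta\xi g|\le1$.

Each node independently \emph{deviates} with probability $\epsilon$, and otherwise uses its ordinary pad. A deviating node draws its second block uniformly. It draws its first block as follows, using the last key symbol, which no ordinary pad involves.
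\begin{itemize}
\item Node 1 uses $Z$ if $K_{1,n}=0$, and a fresh uniform block otherwise.
\item Node 2 samples from the density $z\mapsto1-\theta\,\xi(K_{2,n})\,g(z,\bm K_{2,I_1})$.
\end{itemize}

If only node 2 deviates, averaging over $K_{2,n}$ shows that the joint density is $1$. If only node 1 deviates, it is again $1$. Indeed, the pad of node 1 is uniform, and the ordinary pad of node 2 is uniform given $(\bm N,\bm K_{1,I_1},K_{1,n})$.

Suppose both deviate. We have $\E[\one\{K_{1,n}=0\}\xi(K_{2,n})]=\lambda$ and $\E g(z_2,\bm K_{2,I_1})=\E e=0$. So the joint density is $1-\theta\lambda e(z_2-z_1)$.

The mixture of the four cases is $(1-\epsilon)^2f+2\epsilon(1-\epsilon)+\epsilon^2(1-\theta\lambda e)$, as claimed.
\end{IEEEproof}

The sink always subtracts the ordinary pads. Its error probability thus exceeds the bound of Theorem~\ref{th:1} by at most $2\epsilon$. In particular, \eqref{eq:perf} holds if $f-1$ is $\alpha$-correctable with $\alpha$ exponentially small.

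The next lemma shows that sparse functions are correctable with only a polynomial loss. It is proved in Appendix~\ref{ap:sparse}.

\begin{lemma}\label{lem:sparse}
Put $\gamma=1/(100q)$. Suppose that $\rho\ge3/4$, $2/\rho-1\le q^\gamma$, $|I_1|\ge m+\lceil100\ln M\rceil$, and $m$ is large. If $e$ has mean zero and
\[
\max_z|e(z)|\le\alpha,\qquad\sum_ze(z)^2\le\alpha^2M^\gamma,
\]
then $e$ is $O(m^2\alpha)$-correctable. The implied constant depends only on $q$.
\end{lemma}

\subsection{Proof of Theorem~\ref{th:3}~b)}
Since $h<\log q$, the hypothesis gives $r<\frac12\log q$. First construct pads of lengths $(\nu,m)$, so that $I_2=\emptyset$ and $|I_1|\ge m$. Choose $J\subset I_1$ with $|J|=m$, and put
\[
Z=\bm K_{1,J},\qquad g(z,\bm k)=\sum_{a\ne0}\rho^{|Ba|}\chi_a(z-\bm k_J).
\]
The noise multiplies the term of index $a$ by $\rho^{|a|}$. By \eqref{eq:f}, $f-1$ is therefore $\alpha$-correctable with $\alpha=\sum_{a\ne0}\rho^{|Ba|}$.

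Since $(1+(q-1)\rho)/q=1-p$, a random $B$ gives
\[
\E_B\,\alpha\le M(1-p)^{\nu-m}=2^{n[r-(1-r/\log q)h+o(1)]}.
\]
This is exponentially small by hypothesis. Lemma~\ref{lem:corr} gives exactly uniform pads at the rates $(\log q,r)$, and by symmetry at $(r,\log q)$.

The pair $(R_1,R_2)$ is a convex combination of these two points. Run the two constructions on disjoint parts of the keys, with a slightly larger $r$. Concatenate the pads and truncate them to lengths $m_1,m_2$. This proves \eqref{eq:perf}. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{th:3}~c)}
Write $P=P_N$, $\Rc=\Rc(P)$ and $h'=-\log\sum_kP(k)^{3/2}$. As $p\to0$,
\[
\Rc/h\to1,\qquad H_{(2)}(P)/h\to2,\qquad h'/h\to3/2 .
\]
Choose $p_0$ so that, for $p\le p_0$, the conditions of Lemma~\ref{lem:sparse} on $\rho$ and $|I_1|$ hold for $0<r\le\Rc$ and large $n$, and
\begin{equation}\label{eq:p0}
(2-\gamma)\Rc<H_{(2)}(P),\qquad \tfrac43h'+\tfrac{\gamma}{12}h-\Rc\ge h .
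\end{equation}
Note that $h\le\Rc$. In view of a), it remains to prove achievability in three cases.

\smallskip\noindent\underline{\it Case $0<r<h$:}
Take $e=f-1$. By \eqref{eq:f}, $\E_B\max|e|\le M2^{-\nu h}$. By \eqref{eq:hash}, $\E_B\sum_ze(z)^2\le M^22^{-\nu H_{(2)}(P)}$. Some $B$ satisfies both bounds up to a factor $3$. By \eqref{eq:p0}, Lemma~\ref{lem:sparse} applies with an exponentially small $\alpha$. This proves \eqref{eq:perf}.

\smallskip\noindent\underline{\it Case $h<r<\Rc$:}
Fix $\eta>0$ and split $\FF^\nu$ by type. Let $T_1$ collect the types with $c(Q|P)<r+\eta$. Among the other types, let $T_2$ collect those with $H(Q)\le\gamma r/4$, and $T_3$ the rest.

We have $|T_2|\le\sigma_n2^{n\gamma r/4}$, so $|T_2|^2/M\to0$. Hence we can choose $B$ so that $S$ is injective on $T_2$ and \eqref{eq:hash} holds for $T_3$ up to a factor $2$. Then $f_{T_2}=O(2^{-n\eta})$, and $f_{T_2}$ is supported on at most $M^\gamma$ points. So Lemma~\ref{lem:sparse} applies to $e=f_{T_2}-\E f_{T_2}$ with $\alpha=O(2^{-n\eta})$.

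After the correction, the pad density is $1+(1-\epsilon)^2(u+w)$, where $u=f_{T_3}-\E f_{T_3}$ and $w=f_{T_1}-\E f_{T_1}$. By the definition of $T_1$,
\[
\|w\|_1\le2\sigma_n2^{-\nu\Es(r+\eta|P)}.
\]
Every $Q$ satisfies $\frac32c(Q|P)-H(Q)=\sum_kQ(k)\log\big(Q(k)/P(k)^{3/2}\big)\ge h'$. For the types in $T_3$, \eqref{eq:p0} thus gives
\[
2c(Q|P)-H(Q)-r\ge\tfrac43h'+\tfrac13H(Q)-r\ge h .
\]
By \eqref{eq:hash}, $\|u\|_2^2\le2^{-n(h-o(1))}$. Taking $Q$ concentrated at $0$ shows that $\Es(r+\eta|P)\le h$. Lemma~\ref{lem:div}~a) now gives $G_{\rm opt}\ge\Es(r+\eta|P)$. Let $\eta\downarrow0$.

\smallskip\noindent\underline{\it Case $r\ge\Rc$:}
Theorem~\ref{th:1} and Property~\ref{pr} give $G_{\rm opt}\ge\Er(r|P)=\Es(r|P)$. \hfill\IEEEQED

\appendices
\section{Proof of Property~\ref{pr}}\label{ap:prop}
a) The inequality follows from $c(Q|P)\ge H(Q)$. For strictness we compare the terms of each index $i$. If $P_i$ is uniform on $\cX_i$, the new term is infinite by c).

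Otherwise write $P=P_i$ and $R=R_i<H(P)$. Suppose that $\Er(R|P)$ equals the old term. A minimizer $Q$ for $\Er$ then also minimizes the old objective, and $[c(Q|P)-R]^+=[H(Q)-R]^+$. So either $Q=P$, or $H(Q)<c(Q|P)\le R$. In the second case, a small move towards $P$ lowers the old objective. In the first case, $P$ is not uniform on its support. A perturbation then lowers $H$ to first order and raises $D$ only to second order. Both cases are contradictory.

b) The distribution $Q_s\propto P^{1+s}$ minimizes $D(Q\|P)+s\,c(Q|P)$. The value $c(Q_s|P)$ is continuous and strictly decreasing in $s\ge0$. It equals $H(P)$ at $s=0$ and $\Rc(P)$ at $s=1$.

Let $R=c(Q_s|P)$ with $s\in[0,1]$. The bound $[x]^+\ge sx$ gives $\Er(R|P)=D(Q_s\|P)$. Taking $Q_{s'}$ with $s'\downarrow s$ gives $\Es\le\Er$, and $\Es\ge\Er$ holds by definition. For $R>H(P)$ both exponents vanish. For $R\le\Rc(P)$, the bound with $s=1$ is attained at $P^\circ$. The stated values follow from $H_{(2)}(P)=H(P^\circ)+2D(P^\circ\|P)$.

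c) If $E_{{\rm x},i}<\infty$, some $V\in\mathcal V_i$ is supported on ${\rm supp}\,\widehat P_i$. This requires $\log|{\rm supp}\,\widehat P_i|>\log q_i-R_i$. For uniform $P_i$ the support is $\{0\}$, so the requirement fails. For uniform marginals, $\widehat P_3(v_1,v_2)=0$ whenever exactly one of $v_1,v_2$ is zero. The support then has at most $1+(q_1-1)(q_2-1)$ points.

d) Here $\widehat P_3$ is supported on the $q$ points with $v_1+v_2=0$, which gives the first claim as in c). The bijection $(K_1,K_2)\mapsto(K_1,N)$ turns $P_3$ into the product of the uniform law and $P_N$. Hence $\Er(R_3|P_3)=\Er(r|P_N)$ and $D(P_3^\circ\|P_3)=D(P_N^\circ\|P_N)$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:smooth}~c)}\label{ap:spec}
Write $P=P_N$ and $\beta=P(1)/P(0)<1$. Put
\[
\tau:=1-P^\circ(0)=\frac{(q-1)\beta^2}{1+(q-1)\beta^2},\qquad
\omega:=\frac{(q-1)\rho^2}{q\sum_kP(k)^2}=\frac{q-1-2\tau/\beta-(q-2)\tau}{q}\in(0,1).
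\]
Implied constants depend only on $q$ and $p$. Let $f$ be the density of $\mu*P^n$, and let $\cD,\cB$ be as in Lemma~\ref{lem:div}. Write $f=\sum_{t=0}^nf_t$, where $f_t\ge0$ comes from noise of weight $t$. For a function $g$ put $g^\flat=g\one_{\cB^c}$. Define
\[
\cL g(y):=\frac1q\sum_{y':|y'-y|=1}\big(g(y)-g(y')\big),\qquad\text{so that}\quad\cL\chi_v=|v|\chi_v .
\]

\noindent\underline{\it Truncation:}
If $|g|\le f$, then
\begin{equation}\label{eq:comm}
\|\cL(g^\flat)-(\cL g)^\flat\|_2=O(n\sqrt{\cD}).
\end{equation}
Indeed, the difference at $y$ is $\frac1q\sum_{y'}(\one_\cB(y')-\one_\cB(y))g(y')$. Neighbours satisfy $f(y')\le f(y)/\beta$, so every nonzero summand has modulus at most $2/\beta$. Also, $\cB$ has uniform measure at most $3\cD$. The triangle inequality over the $n(q-1)$ values of $y'-y$ gives \eqref{eq:comm}.

\smallskip\noindent\underline{\it A Test Function:}
Let $\ell=\lceil\sqrt n\rceil$ and $t_0=\lfloor\tau n\rfloor-\ell$. Put $w_t=\sin(\pi(t-t_0)/\ell)$ for $t_0<t<t_0+\ell$, and $w_t=0$ otherwise. Let $\phi(\bm k)=w_{|\bm k|}P^n(\bm k)$. If $|\bm k|=t$, the sum of $\phi$ over the neighbours of $\bm k$ is
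\[
P^n(\bm k)\big[t\beta^{-1}w_{t-1}+(q-2)tw_t+(n-t)(q-1)\beta w_{t+1}\big].
\]
When $w_t>0$, the first and third coefficients are both $n\tau/\beta+O(\sqrt n)$, and $w_{t-1}+w_{t+1}=2\cos(\pi/\ell)w_t$. When $w_t=0$, we have $\cL\phi(\bm k)\le0$. Thus $\cL\phi\le\lambda\phi$ pointwise, for some $\lambda=\omega n+O(\sqrt n)$.

Convolving with $\mu$, we find that $\Phi:=\sum_tw_tf_t$ satisfies
\begin{equation}\label{eq:Phi}
0\le\Phi\le f,\qquad\cL\Phi\le\lambda\Phi,\qquad\E\Phi=\sum_{\bm k}\phi(\bm k)=2^{-n[D(P^\circ\|P)+o(1)]}.
\end{equation}
The ball of radius $\tau n$ has at most $2^{nH(P^\circ)}$ points. The bound on ${\rm supp}\,\mu$ and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{eq:cs}
(\E\Phi^\flat)^2\le2^{-n[s-H(P^\circ)]}\|\Phi^\flat\|_2^2 .
\end{equation}

\noindent\underline{\it Low Frequencies:}
Let $\Pi$ be the orthogonal projection onto the characters with $1\le|v|\le\lambda+1$. We claim that
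\begin{equation}\label{eq:low}
\|\Pi f_t^\flat\|_2=O(n\sqrt{\cD})\qquad\text{for every }t .
\end{equation}
Put $g_\theta=\sum_t{\rm e}^{{\rm i}t\theta}f_t$, so that $|g_\theta|\le f$ and $g_0=f$. For $|v|=j$ we have $\E[g_\theta\chi_v]=\widehat\mu(v)y_j(\theta)$, where
\[
y_j=a^{n-j}b^j,\qquad a=1-p+p{\rm e}^{{\rm i}\theta},\qquad b=1-p-\frac{p\,{\rm e}^{{\rm i}\theta}}{q-1}.
\]
On $[0,\pi)$ it follows that
\[
\partial_\theta g_\theta=\big(na'/a+(b'/b-a'/a)\cL\big)g_\theta .
\]
We have $|b|\ge\rho$ and $|a|\ge2\sqrt{p(1-p)}\cos(\theta/2)$. By \eqref{eq:comm}, $g_\theta^\flat$ obeys the same equation with an added term of norm $O(n\sqrt{\cD}/(\pi-\theta))$.

The sum $|a|^2+(q-1)|b|^2=q\sum_kP(k)^2$ does not depend on $\theta$. Let $x(\theta)$ be the fraction of it contributed by the second term. This fraction increases from $x(0)=\omega$. With $d$ the binary divergence, for $\theta'\le\theta$ we have
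\[
\log|y_j(\theta)/y_j(\theta')|^2=n\big[d(j/n\|x(\theta'))-d(j/n\|x(\theta))\big].
\]
The right side is nonpositive if $j/n\le x(\theta')$. Otherwise $j>\omega n$, and it is at most $nd(j/n\|\omega)$, which is $O(1)$ for $j\le\lambda+1$. So the solution operators of the equation are uniformly bounded on the range of $\Pi$.

By Lemma~\ref{lem:div}~b), $\|\Pi g_0^\flat\|_2\le2\sqrt{\cD}$. Variation of constants now gives
\[
\|\Pi g_\theta^\flat\|_2=O\Big(n\sqrt{\cD}\,\ln\frac{{\rm e}\pi}{\pi-|\theta|}\Big),
\]
where negative $\theta$ are covered by complex conjugation. This bound is integrable. Since $f_t^\flat=\frac1{2\pi}\int_{-\pi}^\pi{\rm e}^{-{\rm i}t\theta}g_\theta^\flat\,d\theta$, we obtain \eqref{eq:low}.

\smallskip\noindent\underline{\it Conclusion:}
We have
\[
(\lambda+1)\big(\|\Phi^\flat\|_2^2-(\E\Phi^\flat)^2-\|\Pi\Phi^\flat\|_2^2\big)
\stackrel{\rm(a)}\le\E[\Phi^\flat\cL(\Phi^\flat)]
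\stackrel{\rm(b)}\le\lambda\|\Phi^\flat\|_2^2+O(n\sqrt{\cD})\|\Phi^\flat\|_2 .
\]
Step (a) is the Fourier expansion of $\cL$. Step (b) follows from \eqref{eq:comm} and \eqref{eq:Phi}.

Since $s>H(P^\circ)$, \eqref{eq:cs} gives $(\lambda+1)(\E\Phi^\flat)^2\le\frac12\|\Phi^\flat\|_2^2$ for large $n$. By \eqref{eq:low}, $\|\Pi\Phi^\flat\|_2^2=O(n^3\cD)$. Hence $\|\Phi^\flat\|_2^2=O(n^4\cD)$.

Finally, $\E\Phi^\flat\ge\E\Phi-6\cD$. So either $\cD\ge\E\Phi/12$, or $\E\Phi^\flat\ge\E\Phi/2$. In the second case \eqref{eq:cs} gives
\[
\cD\ge2^{-n[2D(P^\circ\|P)+H(P^\circ)-s+o(1)]}.
\]
Both bounds are uniform in $\mu$, and together they prove the claim. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lem:sparse}}\label{ap:sparse}
We first reproduce the large values of $e$ with a small error. We then remove that error exactly. Put
\[
e'=e\,\one\{|e|>\alpha M^{-\gamma}\},\qquad\text{so that}\quad\sum_z|e'(z)|\le\alpha M^{2\gamma}.
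\]
Take disjoint sets $J',J''\subset I_1$ of sizes $\ell=\lceil100\ln M\rceil$ and $m$.

\smallskip\noindent\underline{\it A Codebook:}
For $\bm k,\bm c\in\FF^\ell$, let $\langle\bm k,\bm c\rangle$ be the number of agreements minus $\ell/q$. Choose $\kappa=1/(20\sqrt q)+O(1/\ell)$ so that $\ell(\kappa+1/q)$ is an integer. Then $\kappa^2\ell=(1+o(1))(\ln M)/(4q)$. For uniform $\bm K$, the type bound and Hoeffding's inequality give, for large $m$,
\begin{align*}
\pi_0&:=\Pr[\langle\bm K,\bm c\rangle=\kappa\ell]\ge(\ell+1)^{-1}{\rm e}^{-2q\kappa^2\ell}\ge1/M,\\
\pi_1&:=\Pr[\langle\bm K,\bm c\rangle\ge\kappa\ell/2]\le{\rm e}^{-\kappa^2\ell/2}\le\tfrac12M^{-3\gamma}.
\end{align*}
Draw independent uniform words $\bm c_z$ for $z\in\FF^m$, and put $w_z(\bm k)=\one\{\langle\bm k,\bm c_z\rangle\ge\kappa\ell/2\}$. For a large constant $C=C(q)$, the following hold simultaneously with positive probability:
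\begin{itemize}
\item[(i)] $\langle\bm c_z,\bm c_{z'}\rangle\le\ell/8$ for all $z\ne z'$;
\item[(ii)] $|\{z:\langle\bm k,\bm c_z\rangle=\kappa\ell\}|\le CmM\pi_0$ for all $\bm k$;
\item[(iii)] $\sum_z|e'(z_2-z)|w_z(\bm k)\le Cm\alpha$ for all $\bm k,z_2$.
\end{itemize}
Indeed, (i) fails with probability at most $M^2{\rm e}^{-\ell/32}\to0$. For the others, consider a sum of independent $[0,1]$-valued variables whose mean is at most $t$, where $t\ge1$. It exceeds $Cmt$ with probability at most ${\rm e}^{2-Cm}$. Apply this with $t=M\pi_0$ in (ii), and with $t=1$ in (iii) after division by $\alpha$. There are only ${\rm e}^{O(m)}$ conditions. Fix such a codebook.

\smallskip\noindent\underline{\it Approximate Stage:}
Given $\bm K_{1,J'}=\bm k$, node 1 selects each $z$ with $\langle\bm k,\bm c_z\rangle=\kappa\ell$ with probability $1/(CmM\pi_0)$. This is possible by (ii). If nothing is selected, it draws $z$ uniformly. Call the result $Z'$. Every $z$ is selected with overall probability $1/(CmM)$, so $Z'$ is exactly uniform. Put
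\[
\Gamma(z,z'):=\E[w_z(\bm K_{2,J'})\mid Z'=z'].
\]

Given $Z'=z$, a selection occurred with probability $1/(Cm)$. In that case $\langle\bm K_{2,J'},\bm c_z\rangle$ has conditional mean $\rho\kappa\ell\ge3\kappa\ell/4$ given $\bm K_1$. Hoeffding's inequality gives $\Gamma(z,z)\ge1/(2Cm)$.

Now let $z\ne z'$, and suppose that $z'$ was selected. Consider the product law that copies each symbol of $\bm c_{z'}$ with probability $\kappa'=\kappa q/(q-1)\le2\kappa$ and is uniform otherwise. The law of $\bm K_{1,J'}$ is this product law conditioned on an event of probability at least $1/(\ell+1)$. Under the product law, $\langle\bm K_{2,J'},\bm c_z\rangle$ has mean $\rho\kappa'\langle\bm c_{z'},\bm c_z\rangle\le\kappa\ell/4$, by (i). The case of no selection contributes at most $\pi_1$. Hence
\[
\Gamma(z,z')\le(\ell+1){\rm e}^{-\kappa^2\ell/8}+\pi_1\le M^{-3\gamma}.
\]

Define
\[
g'(z_2,\bm k):=\sum_z\frac{e'(z_2-z)\,w_z(\bm k)}{\Gamma(z,z)} .
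\]
By (iii), $|g'|=O(m^2\alpha)$. The residual
\[
d(z_1,z_2):=e(z_2-z_1)-\E[g'(z_2,\bm K_{2,J'})\mid Z'=z_1]
\]
satisfies $|d|\le\alpha M^{-\gamma}+2Cm\,\alpha M^{2\gamma}M^{-3\gamma}=O(m\alpha M^{-\gamma})$.

\smallskip\noindent\underline{\it Exact Stage:}
Put $Z''=\bm K_{1,J''}$. For one symbol, conditional expectation given $K_1$ is the operator $Tu=\rho u+(1-\rho)\E u$. Its inverse has norm at most $2/\rho-1\le q^\gamma$ in the supremum norm. Therefore $g''(z_2,\cdot):=(T^{-1})^{\otimes m}d(\cdot,z_2)$ satisfies $|g''|=O(m\alpha)$ and
\[
\E[g''(z_2,\bm K_{2,J''})\mid Z''=z_1]=d(z_1,z_2).
\]

Let $Z$ be $Z'$ or $Z''$ according to a fair private coin, and put $g=2(g'+g'')$. Since $J'$ and $J''$ are disjoint,
\[
\E[g(z_2,\bm K_{2,I_1})\mid Z=z_1]=e(z_2-z_1)+\E g'(z_2,\bm K_{2,J'})+\E g''(z_2,\bm K_{2,J''}).
\]
The last two terms sum to the average of $e(z_2-z_1)$ over $z_1$, which is zero. \hfill\IEEEQED

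\end{document}
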